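# The Price of Improving on the Nearest Neighbor Rules

Claude

*Autonomous unpublished manuscript*

*Abstract*—For fixed $k$, the $k$-nearest neighbor rule generally fails to reach the Bayes probability of error. We ask whether the excess can be removed without raising the probability of error for any distribution or sample size. For two categories in Euclidean $d$-space and odd $k$, we show that it cannot: a rule which is never worse than the $k$-nearest neighbor rule retains a fixed fraction of its large sample excess error on every distribution with a density. We then find the price of removing the excess. A rule which is consistent for all densities must, with $n$ samples and for some distribution, be worse than the $k$-nearest neighbor rule by $e^{-o(n)}$ if $k=1$, and by $e^{-o(n^2)}$ if $k\ge3$. Randomized rules are constructed which show that the first bound is best possible in every dimension, and that the second is best possible for $d\ge2$. For $k\ge3$ and $d\ge 2$ the price vanishes if distributions concentrated in a small ball are excluded. For the single nearest neighbor it does not.

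## I. Introduction

Two things may be asked of a nonparametric classification rule. One is that its probability of error approach the Bayes probability of error $R^*$ as the samples accumulate. The other is that, with the samples actually in hand, it do no worse than the simple rule it is meant to replace. The paper of Cover and Hart [1] bears on both. It bounds the large sample error $R_k$ of the $k$-nearest neighbor ($k$-NN) rule in terms of $R^*$, and so says how much a better rule could gain. It also shows that the 1-NN rule is admissible among the $k$-NN rules, so that the gain cannot be had free of charge by taking more neighbors.

One might expect a more careful rule to meet both demands. It would follow the $k$-NN rule until the data gave strong evidence in favor of something else. A mistaken change would be rare, and might be paid for by a small sure gain elsewhere. We shall find that this plan must fail, and shall measure the margin by which it fails.

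Consistency with a growing number of neighbors goes back to Fix and Hodges [2], and was proved for all distributions by Stone [3]. Devroye [4] obtained distribution-free bounds on $R_k$, and Samworth [5] showed that weighting the neighbors gives an asymptotic improvement under smoothness conditions. The book [6] treats admissibility within the family of $k$-NN rules, as in [1]. Closest in spirit to our question are the papers of Pestov [7] and of Bousquet *et al.* [8]. They construct consistent rules which are never worse than *themselves* with fewer samples, and we borrow from [8] the plan of paying for a rare mistake with a sure gain. In sequential prediction, Even-Dar *et al.* [9] and Kapralov and Panigrahy [10] compete with the best expert while losing very little to a designated one. Rates of the form $e^{-o(n)}$ arise, for a fixed distribution and class of classifiers, in Hanneke and Moran [11]. None of these papers compares an arbitrary rule with the $k$-NN rule uniformly over distributions at the same sample size.

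In this paper we make that comparison, for two categories and odd $k$. Section III shows that a rule which is never worse than the $k$-NN rule keeps a fixed fraction of $R_k-R^*$, and that a consistent rule must somewhere lose $e^{-o(n^2)}$. Section IV raises this to $e^{-o(n)}$ for $k=1$. Sections V and VI construct rules showing that neither bound can be improved, provided $d\ge2$ when $k\ge3$.

## II. The Price of a Rule

Let $(x,\theta),(x_1,\theta_1),\dots,(x_n,\theta_n)$ be independent pairs with common distribution $P$. The observations lie in Euclidean $d$-space and have marginal distribution $\mu$. The categories are $+1$ and $-1$. A *rule* $g$ is, for each $n$, a measurable function of $x$ and the $n$ classified samples with values in $[-1,1]$. It decides $+1$ with probability $(1+g)/2$, so that its probability of error is

$$R(g;n,P)=\tfrac12(1-E[\theta g]).$$

Throughout, $k$ is odd, $n\ge k$, and

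$$j=(k+1)/2 .$$

We write $\kappa$ for the majority category among the $k$ nearest neighbors of $x$, with ties in distance broken by index. Its probability of error is $R(k;n,P)$.

We say that $P$ *has a density* if $\mu$ does. A rule is *consistent* if $R(g;n,P)\to R^*$ for every $P$ with a density. The *price* of $g$ relative to the $k$-NN rule is

$$W_k(g;n)=\sup_P\,[R(g;n,P)-R(k;n,P)]. \tag{1}$$

Our upper bounds on (1) hold for all $P$. Our lower bounds use only distributions with densities. We call $P$ *spread* if no ball of radius $1/8$ has $\mu$-probability greater than $1/2$. The particular constants serve only to fix a scale.

Two standard facts will be needed. First, suppose that $P$ has a density. Let $\varphi_y$ be the density of the measure $A\mapsto P\{x\in A,\theta=y\}$, and let $\varphi=\varphi_++\varphi_-$. By the Lebesgue differentiation theorem, $\mu$-almost every $x$ satisfies $\varphi(x)>0$ and

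$$\int_{|z-x|\le t}|\varphi_y(z)-\varphi_y(x)|\,dz=o(t^d)\quad (t\to0),\qquad y=\pm1. \tag{2}$$

Magnify the sample about such a point by the factor $n^{1/d}$. On every bounded set it then converges in total variation to a Poisson process of intensity $\varphi(x)$, whose points belong independently to category $y$ with probability $\varphi_y(x)/\varphi(x)$. We call this the *Poisson limit*. With $r^*=\min(\varphi_+,\varphi_-)/\varphi$, it gives the formula of [1] in the form

$$R_k-R^*=E\Big[(1-2r^*)\sum_{i=j}^k\binom ki (r^*)^i(1-r^*)^{k-i}\Big]\le\binom kj E[(1-2r^*)(r^*)^j], \tag{3}$$

where $R_k=\lim R(k;n,P)$.

Second, let $0\le Z\le1$ be a function of at most $n$ independent signs and of other variables independent of them. Write $E_\delta$ for expectation when the signs have mean $\delta$. The likelihood ratio $\prod(1+\delta\theta_i)$ has second moment at most $(1+\delta^2)^n$ under $E_0$. Hence, by the Cauchy–Schwarz inequality,

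$$E_0Z\ge(1+\delta^2)^{-n}(E_\delta Z)^2 . \tag{4}$$

For $0<\delta<1$, let $P_\delta$ be the distribution under which $x$ is uniform on the unit cube and $\theta$ is independent of $x$ with mean $\delta$. Under $P_\delta$ a consistent rule decides $+1$ with probability tending to one.

## III. Isolated Clusters

Suppose that $x$ and $j$ samples of one category form a cluster, well apart from the other samples. The $k$-NN rule follows the cluster. A consistent rule must sometimes overrule it, because the cluster may be an accident of noise. The next lemma charges the rule for doing so.

**Lemma 1.** Let $B$ and $O$ be sets such that every distance within $B$ is smaller than every distance from $B$ to $O$. Let $\mu_B,\mu_O$ be distributions with densities, carried by $B$ and $O$, and fix a category $y$. Consider the following experiment, in which all choices are independent.

- The point $x$ is drawn from $\mu_B$.
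- A uniformly chosen set of $j$ samples is drawn from $\mu_B$ and given category $y$.
- The other $n-j$ samples are drawn from $\mu_O$ and classified by fair coins.

If $g$ decides $-y$ with probability $q>0$, then for some $P$ with a density,

$$R(g;n,P)-R(k;n,P)\ge(2^{-j-2}q)^n .$$

*Proof:* Put $\varepsilon=2^{-j-2}q$. With probability $1-\varepsilon$ let $P$ draw from $\mu_B$ with category $y$. With probability $\varepsilon$ let it draw from $\mu_O$ with a fair category. Given $x\in O$, both rules err with probability $1/2$.

Given $x\in B$, the rule $g$ errs with probability at least

$$\binom nj(1-\varepsilon)^j\varepsilon^{n-j}q\ge4\binom nj\varepsilon^{n-j+1}.$$

The $k$-NN rule is correct whenever at least $j$ samples lie in $B$. It therefore errs only if some $n-j+1$ samples lie in $O$, which has probability at most

$$\binom n{j-1}\varepsilon^{n-j+1}\le\binom nj\varepsilon^{n-j+1},$$

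since $n\ge2j-1$. The difference of the risks is thus at least $3(1-\varepsilon)\varepsilon^{n-j+1}\ge\varepsilon^n$.

**Theorem 1 (Retention of the Excess Error).** Let $k$ be odd and $d\ge1$. Suppose that, for all sufficiently large $n$, we have $R(g;n,P)\le R(k;n,P)$ for every $P$ with a density. Then for every $P$ with a density,

$$\liminf_{n\to\infty}R(g;n,P)-R^*\ \ge\ 3^{-dj}\binom kj^{-1}(R_k-R^*). \tag{5}$$

*Remarks:* The conclusion holds at every distribution with a density, not merely at a least favorable one. In particular, $g$ fails to reach $R^*$ wherever the $k$-NN rule fails to reach it. No restriction is placed on the form of $g$. It may choose the number of neighbors, the weights, or the metric from the data.

*Proof:* Let $B$ be an open ball with rational center and radius. Let $O$ be the complement of the concentric open ball of three times the radius. Take $\mu_B$ and $\mu_O$ to have positive densities on these sets. By Lemma 1, $q=0$ for both values of $y$.

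Let $t_i$ denote the distance from $x$ to its $i$th nearest neighbor. If $t_{j+1}>3t_j$, then one of our countably many balls $B$ contains $x$ and its $j$ nearest neighbors, while $O$ contains all the other samples. Hence, outside a Lebesgue null set of configurations, $g$ decides $y$ with certainty whenever $t_{j+1}>3t_j$ and the $j$ nearest neighbors all belong to $y$.

In the Poisson limit, $(t_j/t_{j+1})^d$ is distributed as the largest of $j$ independent uniform variables on $[0,1]$, and is independent of the categories. So for almost every $x$ with $r^*(x)<1/2$, the rule decides the less probable category with conditional probability at least $3^{-dj}(r^*(x))^j-o(1)$. Such a decision costs $1-2r^*(x)$ more than the Bayes decision. Fatou's lemma and (3) now give (5).

**Theorem 2 (Lower Bound on the Price).** Let $k$ be odd and $d\ge1$. Every consistent rule satisfies

$$W_k(g;n)\ge e^{-o(n^2)} .$$

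*Proof:* Fix $0<\delta<1$. Divide the unit cube into $\lceil n^{1/d}\rceil^d$ equal cubes, each of volume between $2^{-d}/n$ and $1/n$. For each such cube $B$, let $O$ consist of the points of the unit cube whose distance from $B$ exceeds the diameter of $B$. The volume of $O$ is at least $1-A/n$, where $A=(1+2\sqrt d)^d$.

Let $E_B$ be the event that $x\in B$, that exactly $j$ samples lie in $B$, all of category $-1$, and that the rest lie in $O$. These events are disjoint. Under $P_\delta$ their total probability is at least

$$\binom nj\Big(\frac{1-\delta}{2^{d+1}n}\Big)^j\Big(1-\frac An\Big)^n,$$

which has a positive limit. Since $g$ decides $+1$ with probability tending to one, for every large $n$ there is a $B$ such that $g$ decides $+1$ with conditional probability at least $1/2$ given $E_B$.

Given $E_B$ we have the experiment of Lemma 1, with $y=-1$ and uniform $\mu_B,\mu_O$, except that the categories in $O$ have mean $\delta$. By (4), $q\ge\frac14(1+\delta^2)^{-n}$. Lemma 1 then gives

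$$\limsup_{n\to\infty}\,n^{-2}\log\frac1{W_k(g;n)}\le\log(1+\delta^2).$$

Let $\delta\to0$.

## IV. The Single Nearest Neighbor Rule

The distributions just used put nearly all their mass on a tiny set. Against the 1-NN rule a much larger loss can be forced, and no concentration is required. We shall exhibit a prior distribution on classification problems under which the 1-NN rule is a Bayes rule, although the categories differ very little from fair coins.

**Theorem 3 (Lower Bound for $k=1$).** Let $d\ge1$. Every consistent rule satisfies

$$W_1(g;n)\ge e^{-o(n)} .$$

This remains true if the supremum in (1) is restricted to spread distributions with densities and with $R^*=0$.

*Proof:* Fix $0<\delta<1$ and an integer $L\ge2$, and put $K=Ln$. Let $u$ be the radius of a ball of volume $1/(L^3n)$. Draw $\xi_1,\dots,\xi_K$ independently and uniformly from the unit cube. Given a radius $\rho>0$, call $\xi$ *good* if

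1. the numbers $0$ and $|\xi_i-\xi_l|$, $i<l$, differ from one another by more than $4\rho$;
2. at most $2^dn/L$ pairs are within distance $2u$;
3. no interval of length $1/3$ contains the first coordinates of more than half of the $\xi_i$.

The number of pairs in condition 2 has mean at most $2^{d-1}n/L$ and variance $O(n)$. Thus condition 2 holds with probability tending to one. So does condition 3, by the Glivenko–Cantelli theorem. Choose $\rho=\rho_n<\min(u/2,1/32)$ so small that the same is true of condition 1. Choose it also so small that displacing $n+1$ uniform points by independent vectors, each uniform on the ball of radius $\rho$, changes their joint distribution by $o(1)$ in total variation.

For good $\xi$ and $y\in\{\pm1\}^K$, define $P_{\xi,y}$ as follows. Choose $i$ uniformly, draw the observation uniformly from the ball of radius $\rho$ about $\xi_i$, and assign category $y_i$. This distribution has a density, is spread, and has $R^*=0$.

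Number the pairs $1,2,\dots$ in order of increasing distance, and let $r(i,l)$ be the number given to $\{i,l\}$. Choose $y$ with probability

$$2^{-K}\Big(1+\sum_{i<l}3^{-r(i,l)}y_iy_l\Big). \tag{6}$$

This is a probability distribution because $\sum_{r\ge1}3^{-r}=1/2$.

Let $D=(1-\kappa g)/2$ be the probability that $g$ disagrees with the nearest neighbor. The difference of the two risks, averaged over $y$, is $E[\theta\kappa D]$. Condition on all the observations, which are independent of $y$. Let $i$ be the index of the ball containing $x$, and let $S$ be the set of indices of the balls containing samples.

If $i\in S$, condition 1 gives $\theta\kappa=1$. If $i\notin S$, the nearest neighbor lies in the ball $l\in S$ whose center is nearest to $\xi_i$. Then (6) gives, for every $z\in\{\pm1\}^S$,

$$E[\theta\kappa\,1\{y_S=z\}]=2^{-|S|}\sum_{l'\in S}3^{-r(i,l')}z_{l'}z_l\ \ge\ \tfrac12\,2^{-|S|}\,3^{-r(i,l)}. \tag{7}$$

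Since $D$ depends on $y$ only through $y_S$, every configuration of observations contributes a nonnegative amount to $E[\theta\kappa D]$.

We keep only the configurations in which the $n+1$ observations come from distinct balls and the nearest neighbor is within $u$ of $x$. The balls are distinct with probability at least $(1-1/L)^n$. For the configurations kept, $r(i,l)\le2^dn/L$ by condition 2. The factor $2^{-|S|}$ in (7) amounts to classifying the samples by fair coins. Averaging over $\xi$, we find that the restricted supremum is at least

$$\tfrac12(1-1/L)^n\,3^{-2^dn/L}\,E_0Z, \tag{8}$$

where

$$Z=D\cdot1\{\xi\text{ is good and the nearest neighbor is within }u\}.$$

Here, by symmetry, the observations may be taken to be the displaced points $\xi_1,\dots,\xi_{n+1}$.

If the sample categories are given mean $\delta$, the data are within $o(1)$ in total variation of data from $P_\delta$. Hence $g$ decides $+1$ with probability tending to one. The nearest neighbor is within $u$ and belongs to $-1$ with probability tending to $(1-e^{-1/L^3})(1-\delta)/2>0$. Thus $E_\delta Z$ is bounded away from zero. By (4), the quantity (8) is at least

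$$\exp\Big\{-n\Big[\log(1+\delta^2)-\log\Big(1-\frac1L\Big)+\frac{2^d\log3}{L}\Big]-O(1)\Big\}.$$

Let $\delta\to0$ and $L\to\infty$.

## V. Example

We now show that, for $k\ge3$ and $d\ge2$, a small sure gain over the $k$-NN rule is available. It will be spent in Section VI. We regard a rule as an orientation of the edges of the cube of classifications, as do Haussler, Littlestone, and Warmuth [12]. The gain will be a squared difference between the two categories, like that obtained over chance by Bleakley and Ramdas [13] with one sample from each category.

Place eight points in a plane as in Table I. The two points $t$ will be called the *twins*. Add $k-3$ points $e$ at $(5,0)$, and $k-1$ points at each of

$$c'=(10,0),\qquad p'=(8,5),\qquad q'=(8,-5).$$

In each of these four groups, half the points belong to each category, so that the votes of a group cancel. There are $4k$ points in addition to the twins.

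**TABLE I**

| Point | Position | The $k$ nearest neighbors (squared distances) | Next squared distance |
|---|---|---|---|
| $t$ (two points) | $(0,0)$ | other twin (0), $e$ (25), $a,b$ (29) | 49 |
| $a$ | $(5,2)$ | $e$ (4), $v$ (8), $p$ (10), $c$ (13) | 16 |
| $b$ | $(5,-2)$ | $e$ (4), $v$ (8), $q$ (10), $c$ (13) | 16 |
| $v$ | $(7,0)$ | $c$ (1), $e$ (4), $a,b$ (8) | 9 |
| $c$ | $(8,0)$ | $v$ (1), $c'$ (4) | 9 |
| $p$ | $(8,3)$ | $p'$ (4), $c$ (9) | 10 |
| $q$ | $(8,-3)$ | $q'$ (4), $c$ (9) | 10 |

A *move* changes the category of a point which is misclassified by the vote of its $k$ nearest neighbors. In the *initial classification*, $a,b,v$ belong to $+1$ and $c,p,q$ belong to $-1$. From the table, the points

$$a,\ b,\ c,\ v,\ p,\ q$$

may be moved in this order, whatever the categories of the twins. These six moves reverse all six categories. The same six moves may therefore be made again, and they restore the initial classification.

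A twin can be moved to the common category of $a$ and $b$. This gives two paths, each beginning and ending with the other $4k$ points in the initial classification:

- Twins $(-,-)$ become $(-,+)$ in one move.
- Twins $(+,+)$ become $(+,-)$ in thirteen moves, the second twin being moved halfway through the cycle.

Now let $Q$ be a cube of side $s$ in $d$-space, partitioned into finitely many *cells*. Identify the plane with that of the first two coordinates, and replace each position $z$ by the translate $Q+13ds\,z$. The twins then lie in $Q$. Let $S_1,\dots,S_{4k}$ be the translates assigned to the other points, with repetitions, and let $y_1,\dots,y_{4k}$ be their initial categories. Let $Q^*$ be the cube concentric with $Q$ of side $(520d+1)s$.

In Table I the $(k+1)$st distance exceeds the $k$th by more than $0.16$. After scaling, this gap exceeds $2\sqrt d\,s$. Letting the points range over their cubes changes each distance by at most $\sqrt d\,s$. Hence the lists of neighbors remain valid. They also remain valid when further points are added outside $Q^*$. Indeed, in the units of the table, each listed point is within 6 of its neighbors and more than 9 from the complement of $Q^*$.

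For a distribution $P$, write $\nu(C)=E[\theta\,1\{x\in C\}]$ and

$$\sigma_Q=\sum_{\text{cells }C\subset Q}\nu(C)^2,\qquad \Pi_Q=\prod_{l=1}^{4k}P\{x\in S_l,\theta=y_l\},\qquad \beta_Q=1-\mu(Q^*).$$

**Lemma 2.** Let $k\ge3$, $d\ge2$, and $n'=n-4k-1\ge0$. There is a rule $\gamma_Q$ such that, for every $P$,

$$R(k;n,P)-R(\gamma_Q;n,P)=\tfrac1{14}\,\sigma_Q\,\Pi_Q\,\beta_Q^{\,n'} . \tag{9}$$

*Proof:* Let $\omega$ be a classification of the $4k+2$ points of the example. Consider $n+1$ independent pairs, and the event that the first $4k+2$ lie in their assigned cubes with categories $\omega$, that the twins share a cell, and that the other $n'$ observations lie outside $Q^*$. Call its probability $F(\omega)$.

Take a move from $\omega$ to $\omega'$. We associate with it the rule which follows the $k$-NN rule except in the following situation, where it decides the opposite. The point $x$ lies in the cube of the point moved. The samples $x_1,\dots,x_{4k+1}$, in a fixed order, lie in the cubes of the remaining points and have the categories common to $\omega$ and $\omega'$. The twins share a cell, and all other samples lie outside $Q^*$.

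In this situation the $k$-NN rule is wrong if $\theta$ agrees with $\omega$, and right if $\theta$ agrees with $\omega'$. The reversal therefore lowers the risk by exactly $F(\omega)-F(\omega')$.

Let $\gamma_Q$ choose one of the fourteen moves at random. The differences telescope along each of the two paths. With $P_\pm(C)=P\{x\in C,\theta=\pm1\}$, their sum is

$$\Pi_Q\beta_Q^{\,n'}\sum_{C\subset Q}\big[P_+(C)^2+P_-(C)^2-2P_+(C)P_-(C)\big]=\sigma_Q\Pi_Q\beta_Q^{\,n'},$$

which proves (9).

## VI. Attainment of the Bounds

**Theorem 4.** Let $k$ be odd and let $a_n>0$.

1. If $a_n=o(n)$ and $d\ge1$, there is a consistent rule with $W_k(g;n)\le e^{-a_n}$ for all $n\ge k$.
2. If $a_n=o(n^2)$, $k\ge3$, and $d\ge2$, there is a consistent rule with $W_k(g;n)\le e^{-a_n}$ for all $n\ge k$. Moreover, this rule satisfies $R(g;n,P)\le R(k;n,P)$ for every $n\ge k$ and every spread $P$.

*Remarks:* Part 1 shows that Theorem 3 is best possible, and part 2 does the same for Theorem 2 when $k\ge3$ and $d\ge2$. The comparison is with the $k$-NN rule using all $n$ samples, so none may be held out from it.

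The difficulty in part 2 is that the gain (9) can be arbitrarily small. It is not enough to make the loss from a mistaken change small. The loss must contain the factors $\sigma_Q$ and $\Pi_Q$ which appear in the gain.

We first construct a rule $g'$ which passes cautiously from the $k$-NN rule to a histogram rule. It uses exponential weights favoring a designated expert, in the spirit of [9] and [10]. It also uses the insensitivity of such weights to a single observation, familiar from [14].

*Construction:* Let $m=m_n$ be a power of two with $4\le m\le\log n$ and $m\to\infty$. Below, "large $n$" means $n\ge n_0(k,d)$. We use three nested grids of half-open dyadic cubes.

- The *cubes* have side $s$, where $m^2/n\le s^d<2^dm^2/n$.
- The *cells* have side in $(n^{-2}/2,\,n^{-2}]$. The number $J$ of cells in $X_n=[-m,m)^d$ is at most $(4mn^2)^d$.
- The grid of side $1/m$ defines the set $H$ of all $\pm1$-valued functions on $X_n$ constant on its members. Thus $\log_2|H|=(2m^2)^d$.

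Write $(x_0,\theta_0)=(x,\theta)$ and $N=n+1$. The first $w=\lfloor n/m\rfloor$ samples are called *witnesses*. Let $I=\{0,w+1,\dots,n\}$ be the set of remaining indices. A cube $Q\subset X_n$ is *certified* if

(a) the concentric cube $Q^*$ of side $(520d+1)s$ contains at most $m^3$ of $x_0,\dots,x_n$; and

(b) there are $4k$ distinct witnesses, the $l$th of which lies in the translate $S_l$ of $Q$ and has category $y_l$.

For part 1, condition (b) is omitted.

An index $i\in I$ is *active* if $x_i$ lies in a certified cube $Q$ and there is a set $N_i\subset I\setminus\{i\}$ of $k$ indices with two properties. First, their observations lie in $Q$. Second, when all observations are replaced by the centers of their cells, each member of $N_i$ is closer to $x_i$, by more than $2\sqrt d\,n^{-2}$, than every point with index outside $N_i\cup\{i\}$.

Rounding changes a distance by at most $\sqrt d\,n^{-2}$. So $N_i$ is the set of the $k$ nearest neighbors of $x_i$. Let $\kappa_i$ be their majority category. The certified cubes, the active indices, and the sets $N_i$ are determined by the cells of the observations and the categories of the witnesses.

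For $h\in H$ put

$$V_h=\sum_{i\text{ active}}\theta_i\,(h(x_i)-\kappa_i),\qquad U_h=V_h-\frac{18N}m,\qquad \pi_h=\frac{e^{U_h/m^4}}{1+\sum_{h'\in H}e^{U_{h'}/m^4}} .$$

Define $\pi_h^{(i)}$ in the same way, after deleting from every $V_h$ the terms involving $\theta_i$. These are the term with index $i$ and the terms with index $l$ for which $i\in N_l$. Set

$$\Delta_i=\sum_{h\in H}\pi_h^{(i)}\,(h(x_i)-\kappa_i)$$

for active $i$, and $\Delta_i=0$ otherwise. Then $\Delta_i$ does not depend on $\theta_i$. The function $g'=\kappa+\Delta_0$ is a convex combination of signs, and is therefore a rule.

The construction is symmetric in the indices of $I$. Hence, with $T=\sum_{i\in I}\theta_i\Delta_i$,

$$R(g';n,P)-R(k;n,P)=-\frac{ET}{2|I|}. \tag{10}$$

**Lemma 3.** Put $\tau=e^{-n/m^5}$. For large $n$, and for every value of the data,

$$T\ge-\tau\qquad\text{and}\qquad T\ge\max_{h\in H}V_h-o(n), \tag{11}$$

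where the term $o(n)$ does not depend on the data. The rule $g'$ is consistent.

*Proof:* For active $i$, the deleted terms all come from the certified cube containing $x_i$. There are at most $m^3$ of them, so each $V_h$ changes by at most $2m^3$. It follows that

$$|\pi_h^{(i)}-\pi_h|\le(e^{4/m}-1)\pi_h\le\frac8m\,\pi_h,$$

and therefore

$$T\ge\sum_h\pi_h\Big(V_h-\frac{16N}m\Big)=\sum_h\pi_h\Big(U_h+\frac{2N}m\Big). \tag{12}$$

In a negative term of (12) we have $\pi_h\le e^{-2N/m^5}$, and the other factor is at least $-6N$. Thus $T\ge-6N|H|e^{-2N/m^5}\ge-\tau$ for large $n$.

Next, adjoin to the $\pi_h$ the weight $1-\sum\pi_h$. The resulting distribution has entropy at most $\log(1+|H|)$. Taking logarithms in the definition of $\pi_h$ then gives

$$\sum_h\pi_hU_h\ge\max_hU_h-m^4\log(1+|H|).$$

With (12), this proves the second inequality of (11).

Now let $P$ have a density, let $h^*$ be the Bayes decision, and let $\chi$ indicate that the index 0 is active. We claim that

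$$E[(1-\chi)\,|\kappa-h^*(x)|]\to0. \tag{13}$$

On the set where only one of $\varphi_+,\varphi_-$ is positive, the Poisson limit shows that $\kappa=h^*$ with probability tending to one. On the set where both are positive, we show that $\chi\to1$ in probability. Let $x$ satisfy (2), and let $Q$ be its cube, which is eventually contained in $X_n$.

By (2), the expected number of samples in $Q^*$ is $O(m^2)$. So (a) holds with probability tending to one. Also by (2), the number of witnesses of either category in any $S_l$ is binomial with mean at least a positive constant times $m$. So (b) holds with probability tending to one.

By the Poisson limit, with probability tending to one the $k$ nearest neighbors are within $(m/n)^{1/d}$ of $x$, and the $(k+1)$st distance exceeds the $k$th by more than $4\sqrt d\,n^{-2}$. By symmetry, the probability that a witness is among the $k$ nearest neighbors is at most $k/m$. Finally, consider the points within $(m/n)^{1/d}$ of a face of their cube. They occupy a fraction at most $2dm^{-1/d}$ of each cube, so their $\mu$-measure tends to zero. This proves (13).

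Let $h$ be a $\pm1$-valued function constant on the members of some fixed dyadic grid. Its restriction to $X_n$ eventually belongs to $H$. By symmetry, $EV_h=|I|\,E[\chi\theta(h(x)-\kappa)]$. Hence (11) and (13) give

$$\begin{aligned}E[\theta g']&\ge E[\chi\theta h(x)]+E[(1-\chi)\theta\kappa]-o(1)\\&\ge E[\theta h^*(x)]-E|h(x)-h^*(x)|-o(1).\end{aligned}$$

Such functions $h$ approximate $h^*$ arbitrarily well in $L^1(\mu)$. Therefore $g'$ is consistent.

The next lemma turns the bound $T\ge-\tau$ into one of the same form as (9).

**Lemma 4.** Let $k\ge3$ and $d\ge2$, and let (b) be imposed. For large $n$ and every $P$,

$$R(g';n,P)-R(k;n,P)\le\tau J\,n^{4k+m^3+2}\sum_{Q\subset X_n}\sigma_Q\,\Pi_Q\,\beta_Q^{\,n'-m^3}. \tag{14}$$

*Proof:* Condition on the cells $C_0,\dots,C_n$ of the observations and on the categories of the witnesses. The $\theta_i$, $i\in I$, are then independent, with means $f_i=\nu(C_i)/\mu(C_i)$. The variable $T$ depends only on the $\theta_i$ with $i\in I'$, where $I'$ consists of the indices of $I$ whose observations lie in certified cubes.

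If these categories were fair coins, $T$ would have mean zero, because $\Delta_i$ does not involve $\theta_i$. Also, $T$ is unchanged when all of them are reversed. Indeed, the reversal changes the sign of each $\kappa_i$ and exchanges $\pi_h^{(i)}$ with $\pi_{-h}^{(i)}$, so it changes the sign of each $\Delta_i$. It follows that $T$ still has mean zero if one category is fixed and the others are fair coins.

Generate the $\theta_i$, $i\in I'$, independently as follows. With probability $|f_i|$, fix $\theta_i$ at the sign of $f_i$. Otherwise toss a fair coin. If at most one category is fixed, $T$ has mean zero. In every case $T\ge-\tau$. The conditional mean of $T$ is therefore at least

$$-\tau\sum_{i<l,\ i,l\in I'}|f_i||f_l|. \tag{15}$$

Fix $i<l$ in $I$, and remove these two points. Let $c_Q$ be the probability that (a) and (b) hold for the remaining $n-1$ points, which include all the witnesses. This event is independent of $x_i,x_l$, and it occurs whenever $Q$ is certified. The corresponding events for two cubes $Q,Q'$ occur together with probability at most $\sqrt{c_Qc_{Q'}}$. Write $Q(C)$ for the cube containing the cell $C$. Taking expectations in (15) and applying the Cauchy–Schwarz inequality,

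$$-ET\le\tau n^2\Big(\sum_{C\subset X_n}|\nu(C)|\sqrt{c_{Q(C)}}\Big)^2\le\tau n^2J\sum_{Q\subset X_n}c_Q\sigma_Q . \tag{16}$$

The witnesses in (b) can be chosen in at most $n^{4k}$ ways, and each choice succeeds with probability $\Pi_Q$. Of the other $n'$ points, some $n'-m^3$ must lie outside $Q^*$. Hence

$$c_Q\le n^{4k}\,\Pi_Q\,n^{m^3}\beta_Q^{\,n'-m^3}.$$

Substitution in (16) and (10) gives (14).

*Proof of Theorem 4:* For part 1, let $m$ be the largest power of two with $m\le\log n$ and $m^5a_n\le n$. Then $m\to\infty$. By (10) and Lemma 3, the rule $g'$ is consistent and has price at most $\tau\le e^{-a_n}$ for all sufficiently large $n$. For the finitely many other $n$, use the $k$-NN rule, whose price is zero.

For part 2, let $m$ be the largest power of two with $m\le\log n$ and $4m^8a_n\le n^2$. Again $m\to\infty$. Let $g$ use $g'$ with probability $1-1/m$. With probability $1/m$, let it use $\gamma_Q$ for a uniformly chosen cube $Q\subset X_n$. This rule is consistent. There are at most $J$ cubes, so (9) and (14) give

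$$R(g;n,P)-R(k;n,P)\le\sum_{Q\subset X_n}\sigma_Q\Pi_Q\beta_Q^{\,n'-m^3}\Big[\tau Jn^{4k+m^3+2}-\frac{\beta_Q^{\,m^3}}{14mJ}\Big]. \tag{17}$$

Since $m\le\log n$, for large $n$ we have

$$14mJ^2n^{4k+m^3+2}\,\tau\le e^{-n/(2m^5)}\qquad\text{and}\qquad n'-m^3\ge n/2 .$$

Put $b_n=e^{-n/(2m^8)}$. If $\beta_Q\ge b_n$, the bracket in (17) is nonpositive. If $\beta_Q<b_n$, the bracket is at most one, and the whole term is at most $\sigma_Qb_n^{n/2}$. Since $\sum_Q\sigma_Q\le1$,

$$W_k(g;n)\le e^{-n^2/(4m^8)}\le e^{-a_n}.$$

Finally, for large $n$ each $Q^*$ lies in a ball of radius $1/8$, and $b_n\le1/2$. If $P$ is spread, every $\beta_Q$ is then at least $b_n$, and no term of (17) is positive. Using the $k$-NN rule for the finitely many remaining $n$ completes the proof.

## VII. Conclusions

For two categories and odd $k$, no consistent rule in Euclidean space is uniformly as good as the $k$-NN rule. A rule which is uniformly as good keeps a fixed fraction of the excess error $R_k-R^*$ on every distribution with a density. The price of consistency is $e^{-o(n)}$ against the single nearest neighbor in every dimension. It is $e^{-o(n^2)}$ against three or more neighbors in dimension at least two. In each case every sequence of the stated form can be guaranteed, and no fixed positive constant in the exponent can.

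The special standing which [1] gave to the single nearest neighbor thus persists when all rules are allowed to compete. On spread distributions in dimension at least two, the vote of any odd number $k\ge3$ of neighbors can be replaced by a consistent rule at no cost at any sample size. The single nearest neighbor cannot.

We have not determined the price for $k\ge3$ on the line, where our bounds leave it between $e^{-o(n^2)}$ and $e^{-o(n)}$. Nor have we found the best constant in (5). The rules of Section VI are randomized, are shown consistent only for distributions with densities, and are intended to establish the bounds rather than for use.

## References

[1] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Information Theory*, vol. IT-13, pp. 21–27, January 1967.

[2] E. Fix and J. L. Hodges, Jr., "Discriminatory analysis, nonparametric discrimination," USAF School of Aviation Medicine, Randolph Field, Tex., Project 21-49-004, Rept. 4, February 1951.

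[3] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, pp. 595–620, 1977.

[4] L. Devroye, "On the asymptotic probability of error in nonparametric discrimination," *Ann. Statist.*, vol. 9, pp. 1320–1327, 1981.

[5] R. J. Samworth, "Optimal weighted nearest neighbour classifiers," *Ann. Statist.*, vol. 40, pp. 2733–2763, 2012.

[6] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer, 1996, ch. 5.

[7] V. Pestov, "A universally consistent learning rule with a universally monotone error," arXiv:2108.09733, 2021.

[8] O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer, "Monotone learning," arXiv:2202.05246, 2022.

[9] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman, "Regret to the best vs. regret to the average," *Machine Learning*, vol. 72, pp. 21–37, 2008.

[10] M. Kapralov and R. Panigrahy, "Prediction strategies without loss," arXiv:1008.3672, 2010.

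[11] S. Hanneke and S. Moran, "A theory of universal agnostic learning," arXiv:2601.20961, 2026.

[12] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Information and Computation*, vol. 115, pp. 248–292, 1994.

[13] K. Bleakley and A. Ramdas, "Extreme classification: beating chance with one training example from each class," arXiv:2609.20897, 2026.

[14] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. 48th IEEE Symp. Foundations of Computer Science*, 2007, pp. 94–103.
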